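# THE PRACTICAL STEP SIZE OF INTERIOR POINT ALGORITHMS CAN FAIL ON $P_*(\kappa)$-LINEAR COMPLEMENTARITY PROBLEMS FOR EVERY $\kappa>0$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel based interior point algorithms are analyzed with a short default step, but they are commonly run with a fixed fraction $\gamma$ of the step to the boundary. We prove that for every $\kappa>0$ and every $\gamma\in(0,1)$ this practical algorithm can converge to a non-solution of a $P_*(\kappa)$-linear complementarity problem. The result holds for the classical Newton direction and, under a mild regularity condition, for all kernel functions whose leading barrier term is logarithmic. The problem has a $P$-matrix and a unique, strictly complementary solution. Its dimension is large, and the starting point is strictly feasible but badly centered. For $\kappa=0$ this failure is impossible. For power barrier terms, including those of the multi parametric kernel of Bouafia and Yassine, we give an example of dimension four, with $\gamma$ close to $1$ and some $\kappa$.

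**Mathematics Subject Classification.** 90C33, 90C51.

**Keywords.** $P_*(\kappa)$-horizontal linear complementarity problem, kernel function, interior point methods, step to the boundary, non-convergence.

## 1. Introduction

Given $M,N\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the horizontal linear complementarity problem (HLCP) asks for vectors $x,y$ with
$$-Mx+Ny=q,\qquad (x,y)\ge0,\qquad xy=0. \tag{1}$$
It is a $P_*(\kappa)$-HLCP if $-Mu+Nw=0$ implies
$$(1+4\kappa)\sum_{u_iw_i>0}u_iw_i+\sum_{u_iw_i<0}u_iw_i\ge0. \tag{2}$$
The problem is monotone when $\kappa=0$, and it is a standard LCP when $N=I$.

In 1991, Kojima *et al.* [7] extended interior point methods (IPMs) from monotone problems to $P_*(\kappa)$ problems. The kernel functions of Bai *et al.* [1] were carried over to this class by Wang and Bai [15] and by Lesaja and Roos [8]. In 2026, Ma *et al.* [9] reduced the dependence of the iteration bound on $\kappa$ from linear to a square root. In all these results, passing from $\kappa=0$ to a small positive $\kappa$ changes only a constant.

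In 2023, Bouafia and Yassine [3] analyzed an IPM for $P_*(\kappa)$-HLCP based on a multi parametric kernel function. Their bounds use a small default step. Their experiments, on a monotone problem, use instead the fraction $0.6$ of the largest feasible steps. This raises the question of whether the practical step is at least convergent on the class for which the theory is stated.

For linear optimization, Kojima *et al.* [6] proved convergence for rules that are computed from the steps to the boundary but become more cautious when these steps are short. Failures are known for other methods: long-step affine scaling [10], a Mehrotra-type corrector method [4], infeasible IPMs for nonconvex programs [14], and the Newton-min method for $P$-matrices [2]. We know of no published example in which the feasible primal-dual Newton method, with positive centering, converges to a non-solution of a $P_*(\kappa)$ problem.

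We construct such an example for every $\kappa>0$ and every fraction $\gamma\in(0,1)$, for the classical direction and other kernels with a logarithmic leading barrier term. No such example exists for $\kappa=0$. Thus the practical algorithm changes its behavior qualitatively at $\kappa=0$, and no fraction chosen from $\kappa$ alone is safe.

Our proof designs the iterates first and fits a matrix to them afterwards. This order of work comes from performance estimation [5, 13], and the fitting uses Minty's parametrization by $x+y$ [11].

Section 2 states the algorithm and the main theorem. Section 3 reduces the theorem to a question on scalar sequences. Sections 4 and 5 construct these sequences. Section 6 gives a small example, and Section 7 concludes.

Products and functions of vectors are componentwise, and $e$ is the vector of ones. For a sequence we write $\delta x_k=x_{k+1}-x_k$. The letter $C$ denotes a positive constant that may change from line to line, and $f\asymp g$ means $f/C\le g\le Cf$.

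## 2. The generic interior-point algorithm with the practical step size

Let $\psi\in C^2(0,\infty)$ be a kernel function: $\psi(1)=\psi'(1)=0$, $\psi''>0$, and $\psi$ tends to infinity at $0$ and at $\infty$. We say that $\psi$ has *order* $a\ge0$ if, for some $\chi_0,\nu>0$, the function $\chi(t)=-t^{a+1}\psi'(t)$ satisfies
$$\chi(t)=\chi_0+O(t^\nu),\qquad t\chi'(t)=O(t^\nu)\qquad(t\downarrow0). \tag{3}$$
The classical kernel $(t^2-1)/2-\log t$ has order $0$. The kernel of [3],
$$\psi_M(t)=2t^2-2-2\log t+\frac1a\Big(\sum_{i=1}^m t^{-p_i}+t^{-a}-m-1\Big),\qquad p_i>0,\quad a=\sum_{i=1}^m p_i,$$
has order $a$.

With $v=\sqrt{xy/\mu}$, the search direction solves
$$-M\Delta x+N\Delta y=0,\qquad y\Delta x+x\Delta y=-\mu v\psi'(v). \tag{4}$$
For the classical kernel the last right-hand side is $\mu e-xy$.

> **Input:** a strictly feasible $(x,y)$; a fraction $\gamma\in(0,1)$; a fixed $\mu>0$ (mode I) or a fixed $\sigma\in(0,1)$ (mode II).
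>
> **repeat**
> 1. in mode II, put $\mu=\sigma x^Ty/n$;
> 2. solve (4);
> 3. compute $\alpha_{\max}=\sup\{\alpha:(x,y)+\alpha(\Delta x,\Delta y)\ge0\}$;
> 4. put $\alpha=\gamma\min\{1,\alpha_{\max}\}$ and $(x,y)=(x,y)+\alpha(\Delta x,\Delta y)$.

FIGURE 1. The practical algorithm.

Mode I is the inner loop of a large-update method, which is left when $\Psi(v)=\sum_i\psi(v_i)$ falls below a threshold. Mode II is the usual adaptive choice of $\mu$. We use one step size for $x$ and $y$, since different step sizes do not in general preserve the equation in (1). In our examples $\alpha_{\max}<1$ throughout, so the rule $\alpha=\min\{1,\gamma\alpha_{\max}\}$ gives the same iterates.

We say that the algorithm *jams* if its iterates converge to a point $(\bar x,\bar y)$ with $\bar x^T\bar y>0$ and $\bar x_i\bar y_i=0$ for some $i$. Then $\Psi(v)\to\infty$. Hence an inner loop started late enough on such a sequence never ends, whatever its threshold.

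**Theorem 1.** *Let $\kappa>0$ and $\gamma\in(0,1)$, let $\psi$ have order $0$, and fix either mode. There are a $P_*(\kappa)$-LCP with a $P$-matrix and a strictly complementary solution, and a strictly feasible starting point, for which the algorithm jams. For the classical kernel in mode II, one can also arrange that every step multiplies $x^Ty$ by at most $1-\alpha(1-\sigma)/2$.*

The last statement shows that a sufficient decrease test on the gap does not detect the failure. The hypothesis $\kappa>0$ is necessary.

**Proposition 1.** *On a monotone HLCP the algorithm cannot jam, for any $\gamma\in(0,1)$ and any kernel of order $a\ge0$.*

*Proof.* Suppose that it jams. Put $z=xy$ and $J=\{i:\bar x_i\bar y_i=0\}$, and let $f=-\mu v\psi'(v)$. Since $\mu$ has a positive limit, eventually $f_i\ge1/C$ on $J$.

Each variable keeps at least the fraction $1-\gamma$ of its value, so $z_i^+\ge(1-\gamma)\alpha f_i$ on $J$. Therefore $\alpha\to0$. Outside $J$ we have $\Delta x_i\Delta y_i\le f_i^2/(4z_i)\le C$. By monotonicity, eventually
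$$\sum_{i\in J}(z_i^+-z_i)\ge\alpha/C-C\alpha^2>0 .$$
This contradicts $\sum_{i\in J}z_i\to0$. □

This proof suggests the construction. The first-order term of a step raises the small products, and the second-order term transfers mass among them. For $\kappa>0$, a small part of the transferred mass may be lost. We shall make the transfers so large that this loss exceeds the first-order gain.

## 3. Properties of scalar Newton paths

### 3.1. From scalar paths to a complementarity problem

Given *lengths* $h_k>0$, a *path* is a sequence of positive pairs $(x_k,y_k)$ with
$$y_k\,\delta x_k+x_k\,\delta y_k=h_k. \tag{5}$$
This is the limiting form of one coordinate of (4) when its product is small and $a=0$. A step is *strict* if both variables keep more than the fraction $1-\gamma$ of their values.

We may prescribe the sequence $y_k$ and let (5) determine $x_k$. With $b_k=\delta y_k/y_k$ and $z_k=x_ky_k$,
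$$\delta x_k=-b_kx_k+h_k/y_k,\qquad z_{k+1}=(1-b_k^2)z_k+(1+b_k)h_k. \tag{6}$$
The step is strict if $|b_k|<\gamma$. The roles of $x$ and $y$ can be exchanged. Replacing $(x,y)$ by $(x/t,ty)$ with $t>0$ preserves (5).

A *family* is a finite set of paths with positive weights, and $\langle\cdot\rangle$ denotes the weighted sum over it. Put
$$\bar\kappa=\frac{\kappa}{1+2\kappa},\qquad \varphi(u,w)=uw+\bar\kappa\min\{u^2,w^2\}.$$

**Lemma 1.** *Let $V\subset\mathbb R^n\times\mathbb R^n$ be a subspace whose nonzero elements satisfy $\sum_i\varphi(u_i,w_i)>0$. Then $V$ lies in the graph of a $P$-matrix for which (2) is strict whenever $u\ne0$.*

*Proof.* Since $\varphi(u,-u)\le0$, the map $(u,w)\mapsto u+w$ is injective on $V$. Consider all vectors $(u+p,w+p)$ with $(u,w)\in V$ and $p$ orthogonal to the image of this map. They form a space of dimension $n$.

Put $\pi_i=(u_i+p_i)(w_i+p_i)$. Then $\sum\pi_i=u^Tw+\|p\|^2$. Also $|\pi_i|+p_i^2\ge\frac12\min\{u_i^2,w_i^2\}$, because $(s-t)_+^2+t^2\ge s^2/2$ for $s,t\ge0$. So the left-hand side of (2) equals
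$$(1+2\kappa)\sum\pi_i+2\kappa\sum|\pi_i|\ \ge\ (1+2\kappa)\sum\varphi(u_i,w_i)+\|p\|^2 .$$
This is positive for every nonzero element, which therefore has some $\pi_i>0$. Hence the space is the graph of a $P$-matrix. □

**Lemma 2.** *Let $\psi$ have order $a$, and let $M$ be a $P$-matrix for which (2) is strict whenever $u\ne0$. Suppose that positive vectors $x^k$ and $y^k=Mx^k$, $0\le k\le T$, satisfy*
$$y^k\delta x^k+x^k\delta y^k=h_k(x^ky^k)^{-a/2},\qquad x^T=\lambda x^0,$$
*with $h_k>0$ and $0<\lambda<1$. Suppose that in each step exactly one variable is multiplied by $1-\gamma$, and all others by more. Then, for every $n'\ge1$ and either mode, the algorithm jams on a $P_*(\kappa)$-LCP with $n'$ more coordinates, a $P$-matrix and a strictly complementary solution. For large $n'$, the last statement of Theorem 1 also holds.*

*Proof.* Consider
$$y=Mx+\iota(2-x'_1)e,\qquad y'=x'-e,\qquad x',y'\in\mathbb R^{n'} .$$
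For small $\iota>0$ the strict inequality (2) persists, by compactness. The solution $x=0$, $x'=e$ is strictly complementary.

Write $x=\epsilon X$, $y=\epsilon Y$ and $x'=(2-\epsilon\zeta)e$, so that $Y=MX+\iota\zeta e$. As $\epsilon\downarrow0$, $\mu$ has a positive limit and $\Delta x'$ is bounded. System (4) gives
$$\big(\operatorname{diag}Y+(\operatorname{diag}X)M\big)\,\epsilon^{1+a}\Delta x=\mu^{1+a/2}(XY)^{-a/2}\chi(v)+\iota\epsilon^{1+a}\Delta x_1'\,X .$$
The matrix on the left is nonsingular. Near $(X,\zeta)=(x^k,0)$ the blocking variable is unique, and $\alpha\asymp\epsilon^{2+a}$.

Let $F_\epsilon$ be the map that performs $T$ steps and then replaces $\epsilon$ by $\lambda\epsilon$, written in the variable $W=(X-x^0,\zeta)$. By (3), near $W=0$ it converges in $C^1$ to a map $F_0$, at a rate $O(\epsilon^{\nu'})$ with $\nu'>0$. The hypothesis says that $F_0(0)=0$.

Put $J=DF_0(0)$. Choose $s\in(\lambda^{\nu'},1)$ different from the modulus of every eigenvalue of $J$, and use the norm $\sup_m s^{-m}\|W_m\|$ on sequences. The operator $(W_m)\mapsto(W_{m+1}-JW_m)$ has a bounded right inverse: sum forward on the spectral subspace inside the circle of radius $s$, and backward on the one outside.

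For small $\epsilon>0$, the contraction principle now gives a sequence $W_m\to0$ with $W_{m+1}=F_{\lambda^m\epsilon}(W_m)$. Along the corresponding iterates, $(x,y)\to0$ and $(x',y')\to(2e,e)$. So the algorithm jams.

For the classical kernel in mode II, the first-order decrease of the gap is $\alpha(1-\sigma)$ times the gap. It equals $\epsilon^2(h_k+o(1))(n+n')(1-\sigma)/\sigma$. The second-order term is $\epsilon^2\big(\sum_i\delta x_i^k\delta y_i^k+o(1)\big)$, which is less than half of this when $n'$ is large. □

### 3.2. Separating the steps

From now on $\theta=\gamma/10$. For real coefficients $c=(c_k)$ and a sequence of pairs, write
$$u=\sum_kc_k\,\delta x_k,\qquad w=\sum_kc_k\,\delta y_k .$$

A *null path* is a sequence of positive pairs with $\delta x_l=a_lx_l$, $\delta y_l=-a_ly_l$ and $|a_l|\le2\theta$. It solves (5) with zero lengths. We say that it is *driven by* the sequence $b=\delta x-\delta y$. Then $a_l=b_l/(x_l+y_l)$, and $\delta x_l=s_lb_l$ with $s_l=x_l/(x_l+y_l)$.

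The next lemma turns control of a sum into control of its terms.

**Lemma 3.** *Let $\beta_1,\dots,\beta_n>0$, and put*
$$B_l=\frac{\beta_1}\theta+\sum_{i<l}\beta_i,\qquad R_l=\frac{\beta_n}\theta+\sum_{i\ge l}\beta_i,\qquad m_l=\min\{B_l,R_l\}.$$
*Suppose that $\theta^2m_l/2\le\beta_l\le\theta m_l$ for all $l$. Then there is a family of null paths such that, for all $c$,*
$$\langle uw\rangle\ge\max_l(\beta_lc_l)^2-Cn(\beta^Tc)^2,$$
*where $C$ depends only on $\gamma$.*

*Proof.* Call a sequence $b$ *attainable* if some family of null paths satisfies $\langle uw\rangle\ge(b^Tc)^2-C(\beta^Tc)^2$ for all $c$. The sequence $\beta$ is attainable. Linear combinations of attainable sequences are attainable.

If a null path is driven by an attainable $b$, the identity $4uw=(u+w)^2-(b^Tc)^2$ shows that $\delta x+\delta y$ is attainable. Hence $(s_lb_l)$ is attainable too. We shall use a bounded number of these operations with bounded coefficients, so all constants depend only on $\gamma$.

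Fix $k$ and scale $\beta$ so that $m_k=1$. We show that some $f\beta$ is attainable with
$$|f_k-1|+\sum_{l\ne k}|f_l|\le\tfrac12. \tag{7}$$
This is enough. For the index $k$ maximizing $|\beta_kc_k|$, (7) gives $|(f\beta)^Tc|\ge|\beta_kc_k|/2$, and we add the $n$ families.

*Step 1: a first localization.* Suppose that $B_k\le R_k$. Drive a path by $\beta$ from $(1,1)$. Then $s_l\ge1/2$, so $x_l\ge B_l/2$ and $a_l\le2\theta$. Also $y_l\ge1/2$ for $l\le k$. Take $f=e-s$.

Suppose instead that $R_k<B_k$. Drive a path by $\beta$ with $y_l-x_l=R_l$, so that $a_l\le\theta$. By continuity we can choose $x_1$ so that $x_{n+1}=1$. Since $s_l\le1/2$, we have $x_k\ge1/2$. Take $f=s$.

In both cases $b=f\beta$ is attainable and $\sum b_l\le1$. Moreover $0\le f_l\le\min\{1,2/m_l\}$, and $f_l\ge1/C$ for $k-2\le l\le k$.

*Step 2: removing the tails.* Drive a path by the current $b$ from $(1/\theta,1/\theta)$. Then
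$$s_{l+1}-s_l=\frac{2a_ls_l(1-s_l)}{1+a_l(2s_l-1)}\asymp b_l .$$
If $k\ge3$, multiply $f_l$ by $s_l-s_1\asymp\sum_{i<l}b_i\le B_l$. If $k\le2$, omit this operation, since all $B_l\ge1/2$. Then drive a new path by the current sequence and multiply $f_l$ by $s_{n+1}-s_l\asymp\sum_{i\ge l}b_i\le R_l$.

Now $f_l\le C\min\{m_l,1/m_l\}$. The sequence $m_l$ first increases and then decreases, at geometric rates. Therefore $\sum f_l\le C$. We still have $\sum b_l\le1$ and $b_k\ge1/C$, and $b_{k-1}\ge1/C$ if $k\ge2$. Call this sequence $b^0$.

*Step 3: concentration at $k$.* Put $(Ib)_l=\sum_{i<l}b_i$. For a path driven by $b$ from $(t,t)$, with $\sum|b_l|$ bounded and $t$ large,
$$2t(\delta x_l+\delta y_l)=b_l\big((Ib)_l+O(1/t)\big).$$
So we can approximate the operation $b\mapsto b\,Ib$. By polarization we can also approximate $(b,b')\mapsto b\,Ib'+b'\,Ib$. Write each sequence as a multiplier times $b^0$. On bounded multipliers these operations are Lipschitz in the maximum norm. Hence any bounded number of them can be approximated uniformly.

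For $b\ge0$ with $\sum b_l\le1$, put
$$D_l=(Ib)_l-(Ib)_k,\qquad b'=bD,\qquad \Gamma_l=D_l^2+(Ib')_l-(Ib')_k .$$
The sequence $b\Gamma$ is obtained by the operations above. We have $D_l^2\le\Gamma_l\le2D_l^2$, and $\Gamma_l$ is nondecreasing as $l$ moves away from $k$.

Starting from $b^0$, apply $b\mapsto b(e-\Gamma/2)$ a total of $j$ times. The multiplier at $k$ remains $1$. For $l>k$ it is at most $(1-(b_k^0)^2/2)^j$. For $l<k$ it is at most the multiplier at $k-1$. Since $b_{k-1}\mapsto b_{k-1}(1-b_{k-1}^2)$, the latter is at most $(2j)^{-1/2}/b^0_{k-1}$.

Take $j$ large, approximate closely, and divide by $f_k$. Since $\sum f_l\le C$, we obtain (7). □

## 4. Analysis of one phase

A *phase* is a finite sequence of lengths whose last step, denoted by $*$, has $h_*=1$. The other steps are called *fine*. For coefficients $c$ on a phase, put $d_k=h_kc_k$ and $D(c)=\sum_kd_k$. Fix
$$\rho=1-\theta^2/2,\qquad \bar h=1+3/(1-\rho),\qquad Z_0=1+4\bar h/\theta^2 .$$
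The following lemma provides a phase of bounded length in which a family of bounded weight acquires exponentially large mass.

**Lemma 4.** *For all large $r$ there are a phase, with at most $Cr$ steps and total length at most $\bar h$, and a family of strict paths along it. Each path carries a number $\Lambda\in[1,C^r]$, and the following statements hold with $C=C(\gamma)$.*

(i) *Each path starts in $[1/C,C]^2$ with $xy\ge Z_0$. It satisfies $|\delta x_k|+|\delta y_k|\le C\Lambda h_k$ and $\sum_{k\ne*}(|\delta x_k|+|\delta y_k|)\le C$.*

(ii) *Each path either is a* jumper, *which ends at $x=y=p\ge1$, or ends with $1\le xy\le C$ and $y\le C$.*

(iii) *The quadratic form $A(c)=D(c)^2+\langle uw\rangle$ and the number $G=A(e)$ satisfy*
$$A(c)\ge\frac{\|d\|_1^2}{Cr},\qquad G\ge2^{r/C},\qquad\langle\Lambda\rangle\le C,\qquad\langle\Lambda^2\rangle\le CG,\qquad\langle p^2\rangle_{\rm jumpers}=G+O(1).$$

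(iv) *Let $\ell(c)=\sum\ell_kc_k=A(e,c)/G$, where $A(\cdot,\cdot)$ is the associated bilinear form. Then*
$$\sum_{k\ne*}|\ell_k|\le C/G,\qquad |c|_\ell:=|c_*|+\sum_{k\ne*}|\ell_kc_k|\le2^{-r/C}\sqrt{A(c)} .$$

*Proof.* We choose $K$, then $Z$, then $r$, each sufficiently large. Until Step 5, $C$ does not depend on them, and $C_K$ may depend on $K$.

*Step 1: the lengths.* The fine steps form $R=3r$ stages $j=0,\dots,R-1$, each with $K$ steps. Put
$$\hat x_k=\rho(1+\theta)^{k-K},\qquad\hat y_k=(1-\theta)^k\qquad(0\le k\le K).$$
In the last stage only, replace the final values by $\hat x_K=2\hat x_{K-1}$ and $\hat y_K=0$. In all cases $\hat y\,\delta\hat x+\hat x\,\delta\hat y=0$.

Step $k$ of stage $j$ has length $\rho^j(\delta\hat x_k-\delta\hat y_k)$. The stage has total length at most $3\rho^j$. Its first two steps and its last step have lengths $\asymp\rho^j$.

Let $D_j$ be the sum of the $d_k$ from stage $j$ on, including $d_*$. Define
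$$E_j=\rho^j\sum_k\delta\hat x_k\,c_{j,k},\qquad Y_j=-\rho^j\sum_k\delta\hat y_k\,c_{j,k},\qquad X_j=E_j+D_{j+1},$$
with $E_{-1}=0$. Then $X_{-1}=D(c)$ and
$$W_j:=X_{j-1}-X_j=E_{j-1}+Y_j .$$
Let $S_j$ be the sum of the absolute values of the terms of $E_{j-1}$ and $Y_j$. Let $L_j$ be the sum of the $|d_k|$ in stage $j$. Then $L_j\le S_j+S_{j+1}$ for $j<R-1$, and $L_j\le C_KS_j$ for all $j$.

Finally, put
$$g=1+K^{-4}\le\rho^{-1/4},\qquad\omega_j=g^{2r-|j-2r|},\qquad H_j=\sum_{i<R}\rho^{|i-j|/2}L_i ,$$
and let $H_j^-$ be the last sum restricted to $i<j$. Young's convolution inequality gives
$$\sum_j\omega_j(H_j^-)^2+\sum_{j<2r}\omega_jH_j^2\le C\sum_j\omega_jS_j^2 . \tag{8}$$
Here the last stage enters only the second sum. Its contribution is at most $C_K(g^2\rho)^rS_{R-1}^2$, which is harmless for large $r$.

We use the following device to keep a product small. Prescribe a base sequence for $y$ with successive ratios in $[1-\theta,1]$. In each stage insert a *pulse*: multiply the single value after the first step by $1+3\theta$ or by $1-3\theta$. Then $|b_k|\le5\theta$, and each stage has a step with $|b_k|\ge\theta$.

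Start with $z=Z_0$. By (6), $z\le C\rho^i$ throughout stage $i$, and $z\asymp\rho^i$ at its start and at its end. In our uses $|b_k|\le Ch_k/\rho^i$. Therefore (6) also gives
$$|\delta x_k|\le Ch_k/y_k. \tag{9}$$

*Step 2: the switches.* For each $j$ we build two paths whose total contribution is close to $-2\omega_jW_jX_j$. Their base sequence $\bar y$ before stage $j$ is as follows.

- In stage $j-1$, $\bar y_k=2\rho^j-\rho^{j-1}\hat x_k$. This ends at $\rho^j$.
- At the start of stage $i\le j-1$, $\bar y=\max\{2\rho^j-\rho^{j-1}\hat x_0,\ \sqrt{\hat x_0}\,\rho^{(i+j)/2}\}$.
- In the stages $i<j-1$, $\bar y$ changes only in the first step.

Thus $\sqrt{\hat x_0}\,\rho^{(i+j)/2}/C\le\bar y\le C\rho^{(i+j)/2}$ in stage $i$. One path takes all pulses with the sign $+$, and the other takes them with the sign $-$.

The product $z\asymp\rho^j$ at the start of stage $j$ does not depend on the scale of $y$. For each of the two paths, let $\varsigma\in(0,\rho^j\hat x_0)$ solve
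$$\varsigma z=(\rho^j\hat x_0-\varsigma)(\rho^j+\varsigma).$$
Then $\varsigma\asymp\rho^j\hat x_0$. Multiply the prescribed sequence by $(1+\varsigma/\rho^j)/\sqrt\varsigma$, and continue through stage $j$ with
$$x_k=(\rho^j\hat x_k-\varsigma)/\sqrt\varsigma,\qquad y_k=(\rho^j\hat y_k+\varsigma)/\sqrt\varsigma .$$
Substitution verifies (5). After stage $j$ keep $y$ constant. Then $\sqrt\varsigma\,\delta x_k=h_k\,\varsigma/(\varsigma+\rho^j\hat y_K)$.

Put $\varepsilon=\sqrt{\hat x_0}+(1-\theta^2)^K$, which is exponentially small in $K$. We have $\rho^j\hat y_{K-1}/\varsigma=O(\varepsilon)$, so all steps are strict, including the modified final step of the last stage.

By (9) and the bounds on $\bar y$,
$$\sqrt\varsigma\,u=X_j+O\big(\varepsilon H_j^-+\varepsilon|D_{j+1}|\big),\qquad\sqrt\varsigma\,w=-W_j\pm\Pi_j+O(\varepsilon H_j^-).$$
Here $\Pi_j=O(H_j^-)$ comes from the pulses and is the same for both paths. For $j=R-1$ the term $\varepsilon|D_{j+1}|$ is absent. Otherwise $|D_{j+1}|\le|X_j|+S_{j+1}$.

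Give each path the weight $\omega_j\varsigma$. The terms $\pm\Pi_jX_j$ cancel, and $-2W_jX_j=X_j^2-X_{j-1}^2+W_j^2$. By (8), the switches contribute to $\langle uw\rangle$ at least
$$\sum_j\omega_j\big[X_j^2-X_{j-1}^2+W_j^2-C\varepsilon(X_j^2+S_j^2)\big]. \tag{10}$$

*Step 3: the separating paths.* The coefficients of $W_j/\rho^j$ satisfy the hypothesis of Lemma 3. There are only three such sequences as $j$ varies. Take the resulting null paths, multiply them by $\sqrt Z$, and multiply their weights by $\omega_j\rho^{2j}/(CKZ)$. Their form is then at least $\omega_j\big(S_j^2/(CK^3)-W_j^2\big)$.

We turn each null path into a true path by keeping its initial point and its $y$-sequence, which is constant outside stages $j-1$ and $j$. By (6), this changes $x$ by at most $C_KZ^{-1/2}$. It changes $u$ by at most
$$C_KZ^{-1/2}\big(\rho^{-j}S_j+|D(c)|+|D_{j+1}|\big).$$
We have $|w|\le C_K\sqrt Z\rho^{-j}S_j$, $|D_{j+1}|\le|X_j|+C_KS_j$ and $|D(c)|\le|X_0|+S_0$. So these paths contribute at least
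$$\sum_j\omega_j\Big[\frac{S_j^2}{CK^3}-W_j^2-\frac{C_K}Z(X_j^2+S_j^2)\Big]. \tag{11}$$

*Step 4: the jumpers.* Let $j<2r$. Through stages $0,\dots,j$ use a base sequence that equals $\rho^{i/2}$ at the start of stage $i$ and changes only in first steps, and insert pulses. Rescale $(x,y)$ by a bounded factor so that $x=y$ at the end of stage $j$. From then on take $\delta x_k=\delta y_k=h_k/(2x_k)$.

Let $p_*\asymp\rho^{j/2}$ be the value before step $*$. In stage $i>j$ we have $x_k/p_*=1+O(\rho^{i-j})$. Together with (9), this gives
$$2p_*u=X_j+O(H_j),\qquad2p_*w=X_j+O(H_j).$$
Give the path the weight $CK^{-4}\omega_j\rho^j$, with $C$ large enough. By (8), the jumpers contribute at least
$$2K^{-4}\sum_{j<2r}\omega_jX_j^2-CK^{-4}\sum_j\omega_jS_j^2. \tag{12}$$

*Step 5: conclusion.* With $\omega_R$ replaced by $0$,
$$D(c)^2+\sum_j\omega_j(X_j^2-X_{j-1}^2)=\sum_j(\omega_j-\omega_{j+1})X_j^2 .$$
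The coefficient is $-K^{-4}\omega_j$ for $j<2r$, and it is at least $K^{-4}\omega_j/2$ otherwise. Add (10), (11) and (12), and fix $K$ and then $Z$ large. From now on they are absorbed in $C$. Since $c_*=X_{R-1}-E_{R-1}$,
$$A(c)\ge\frac1C\sum_j\omega_j(X_j^2+S_j^2)\ge\frac1C\Big(\sum_j\omega_jL_j^2+g^rc_*^2\Big). \tag{13}$$

Take $\Lambda=\rho^{-j/2}$ for switches and jumpers, and $\Lambda=\rho^{-j}$ for separating paths. Statements (i) and (ii) follow from the construction and (9). Moreover
$$\langle\Lambda\rangle\le C\sum_j\omega_j\rho^{j/2}\le C,\qquad\langle\Lambda^2\rangle\le Cg^{2r}.$$
At $c=e$, the product $uw$ is $p^2+O(\Lambda)$ for a jumper and $O(\Lambda)$ for any other path. Since $p\asymp\rho^{-j/2}$, we obtain $G\asymp g^{2r}$, and (iii) follows.

By (i), $\sum_{k\ne*}|A(e,e_k)|\le C+C\langle\Lambda\rangle$ and $|A(e,e_k)|\le Ch_k\langle\Lambda^2\rangle$, where $e_k$ is a unit vector. The first bound is the first part of (iv). In stage $j$ we have $h_k\asymp\rho^j$. So by (13) this stage contributes to $|c|_\ell$ at most
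$$C\min\{1,(G\rho^j)^{-1}\}\,\omega_j^{-1/2}\sqrt{A(c)} .$$
If $\rho^j\ge G^{-1/2}$, the minimum is exponentially small in $r$. Otherwise $j\ge r/C$, and $\omega_j^{-1/2}$ is exponentially small. With the bound on $c_*$ in (13), this proves (iv). □

## 5. Non-convergence of the algorithm

We repeat the phase and return each path to its initial point. A jumper gives up its mass in the steps in which other jumpers acquire theirs. We spread these returns over many time patterns, so that the term $\bar\kappa\min\{u^2,w^2\}$ gives a fixed relative gain. Probability is used only to describe the weights of a finite family. In this section $C$ depends on $\gamma$ and $\kappa$.

### 5.1. A periodic family

**Lemma 5.** *If $\zeta$ is a symmetric random variable and $U,W$ are constants, then*
$$\mathbb E\min\{(U+\zeta)^2,(W-\zeta)^2\}\ge\tfrac12\operatorname{Var}|\zeta| .$$
*If $\zeta$ is the difference of two independent identically distributed variables, then $\operatorname{Var}|\zeta|\ge\frac19\mathbb E\zeta^2$.*

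*Proof.* Put $p=|U+W|/2$ and $m=|U-W|/2$. Averaging over the sign of $\zeta$ gives
$$(p-\max\{m,|\zeta|\})^2+\min\{m,|\zeta|\}^2\ge\tfrac12(|\zeta|+m-p)^2 .$$
This proves the first claim.

For the second, take three independent copies. Their three distances have the form $s,t,s+t$. The square of the average distance is therefore at most $8/9$ of the average squared distance. Taking expectations gives $(\mathbb E|\zeta|)^2\le\frac89\mathbb E\zeta^2$. □

**Lemma 6.** *There are periodic lengths and a family of strict periodic paths, with a common period of $T$ steps, such that*
$$\Big\langle\varphi\Big(\sum_{k<T}f_kx_k,\ \sum_{k<T}f_ky_k\Big)\Big\rangle>0\qquad\text{for all }f\in\mathbb R^T\setminus\{0\}. \tag{14}$$

*Proof.* Fix $0<\eta\le\min\{\theta,10^{-2}\}$ and an integer $B\ge10^4$ such that
$$\Big(1-\frac{\bar\kappa}{25}\Big)\frac{2B}{(2-\eta^2)(B-1)}\le1-\frac{\bar\kappa}{28}. \tag{15}$$
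Put $Q=1-\eta^2$. Take the phase of Lemma 4, and choose $n_0=O(r)$ so that $Q^{n_0}\Lambda\le1$ and $Q^{n_0}x_{\rm end}\le1$ for all its paths. The period consists of $P$ copies of this phase, where $P$ is a sufficiently large constant times $r$.

*Step 1: closing the paths.* For every $s\in\{0,\dots,P-1\}$ and $t\in\{s-B,\dots,s-1\}$, run a copy of the family of Lemma 4 in phase $t$, with weights divided by $B$. In the following $P-1$ phases we prescribe $x$. It is constant unless stated otherwise.

To *multiply $x$ by $1+\xi$ in a phase* means to use the increments $\ell_k\xi x_{\rm start}$. Note that $\sum\ell_k=1$. By (iv), $x$ changes only by a factor $1+O(1/G)$ before step $*$. For $|\xi|\le\eta$ and large $r$ these steps are strict.

Divide the phases from $s$ on into blocks $l=0,\dots,n_0-1$ of $B$ phases each. In each block choose, uniformly and independently, two phases $i_l<j_l$ and a sign $\xi_l$. If $x\ge1$ at the start of the block, proceed as follows.

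- For a jumper, multiply $x$ by $1+\xi_l\eta$ in phase $i_l$, and by $1-\xi_l\eta$ in phase $j_l$.
- For any other path, multiply $x$ by $Q$ in phase $j_l$.

A path that is not a jumper has $y\le CP$ throughout the blocks, by (6).

For a jumper, let $y^\circ$ follow the same rule as $x$, in the same blocks, with all signs $\xi_l$ reversed. Put $b_k=\delta x_k/x_k$. The difference $E=y-y^\circ$ starts at $0$ and satisfies
$$\delta E_k=-b_kE_k+h_k/x_k+O(\Lambda|\ell_k|/G). \tag{16}$$
Products of the factors $1-b_k$ over intervals are bounded. Hence $|E|\le CP(1+\Lambda/G)$.

After the blocks, every path has $1/C\le x\le1$ and $y\le CP(1+\Lambda/G)$. From now on we change $x$ only in the steps $*$. In boundedly many phases, bring $x$ to its initial value. Then multiply it alternately by $1+\xi$ and $1/(1+\xi)$, an even number of times.

For $\xi=\theta$, each pair of phases gives $z^+\le(1-\theta^2)z+4\bar h$, so the final product is below $Z_0$. For $\xi=0$, the final product is at least the number of phases used, which exceeds the initial product. Hence some $\xi\in(0,\theta)$ closes the path exactly. We extend it periodically.

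*Step 2: the quantities in (14).* Extend $f$ periodically and put $\bar c=\sum_{k<T}f_k$. Choose $c$ with $c_{k-1}-c_k=f_k$. Then $c_{k+T}=c_k-\bar c$. For every periodic path and every $k_0$,
$$u:=\sum_{k<T}f_kx_k=\bar c\,x_{k_0}+\sum_{k_0\le k<k_0+T}c_k\,\delta x_k ,$$
and similarly for $w$.

Let $c^t$ and $d^t$ denote the parts in phase $t$, and write $\ell^t=\ell(c^t)$. For the blocks starting at $s$, define
$$\bar\ell_s=Q^{n_0}\ell^s+\sum_l\eta^2Q^l\ell^{j_l},\qquad\zeta_s=\sum_l\xi_l\eta Q^l(\ell^{i_l}-\ell^{j_l}).$$
The weights in $\bar\ell_s$ sum to $1$. We fix the additive constant in $c$ by requiring $\mathbb E\bar\ell_0=0$. Put
$$\mathcal E=\sum_{s=0}^{P-1}\frac1B\sum_{t=s-B}^{s-1}\mathbb E\,A(c^t-\bar\ell_se),\qquad\mathcal F^2=\sum_{t=0}^{P-1}F_t^2,\qquad F_t=\sum_{k\ne*}d_k^t .$$
With sums over $|t|\le2P$, put also
$$\mathcal L=\sum_t\|d^t\|_1,\qquad\mathcal N_0=|\bar c|+\sum_t|c^t|_\ell,\qquad\mathcal N=\mathcal N_0+\sum_t|F_t|+\mathcal L/G .$$

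By Jensen's inequality and periodicity, $A(c^t-(\mathbb E\bar\ell_s)e)\le B\mathcal E$ whenever $s-B\le t<s$. So (iv) gives $|c_*^t-\mathbb E\bar\ell_s|\le2^{-r/C}\sqrt{B\mathcal E}$. Consecutive values of $s$ share a value of $t$. It follows that $\mathbb E\bar\ell_s$ for $|s|\le3P$, and in particular $\bar c=-\mathbb E\bar\ell_P$, are at most $2^{-r/C}\sqrt{\mathcal E}$ in absolute value.

Lemma 4 and the triangle inequality now give
$$\mathcal L\le r^C\sqrt{\mathcal E},\qquad\mathcal N_0\le2^{-r/C}\sqrt{\mathcal E},\qquad\mathcal N\le r^C\mathcal F+2^{-r/C}\sqrt{\mathcal E}. \tag{17}$$
In particular, $\mathcal E>0$ when $f\ne0$.

*Step 3: the error terms.* Consider a closed path, and take $k_0$ at the start of its phase $t$. Let $u^a,w^a$ be the contributions of this phase. Let $\Delta_x,\Delta_y$ be the total changes of $x,y$ in it. Put $p=0$ if the path is not a jumper. Then
$$u=u^a-\Delta_x\bar\ell_s+p\zeta_s+\text{error},\qquad w=w^a-\Delta_y\bar\ell_s-p\zeta_s+\text{error}, \tag{18}$$
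and each error is at most $r^C(1+\Lambda/G)\mathcal N$. The errors have three sources.

- The initial values, the omitted blocks and the final closing steps contribute at most $CP(1+\Lambda/G)\mathcal N_0$. So does $\Delta_y\bar\ell_s$ for a path that is not a jumper.
- The first and last terms of (16) obey the same bound, because $|b_k|\le C|\ell_k|$. So do the terms $-b_ky_k$ of the other paths.
- The terms $h_k/x_k$ in phase $t'$ contribute $D(c^{t'})/x_{\rm start}+O(\|d^{t'}\|_1/G)$.

For a jumper, replacing $\Delta_x$ and $\Delta_y$ by $p$ causes an error of the same size.

The main terms in (18) are at most $C\Lambda(\mathcal L+\mathcal N)$. By (iii), $\langle\Lambda(1+\Lambda/G)\rangle\le C$ for the family of Lemma 4. Hence all errors together change $\langle\varphi\rangle$ by at most $r^C(\mathcal L+\mathcal N)\mathcal N$.

*Step 4: the main terms.* Let $V_s$ be the variance of the $B$ numbers $\ell^s,\dots,\ell^{s+B-1}$. It is periodic in $s$. We have
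$$\mathbb E\zeta_s^2=\frac{2B}{B-1}\sum_l\eta^2Q^{2l}V_{s+lB},\qquad\operatorname{Var}\bar\ell_s\le2\sum_l\eta^4Q^{2l}V_{s+lB}\le\eta^2\,\mathbb E\zeta_s^2 .$$

Delete each term of $\zeta_s$ independently with probability $1/B$. The result is distributed as a difference of two independent identically distributed variables. Its $L^2$ distance from $\zeta_s$ is $(\mathbb E\zeta_s^2/B)^{1/2}$. Replace also $\bar\ell_s$ by its mean. For a jumper, Lemma 5 and the triangle inequality in $L^2$ give
$$\mathbb E\min\{(u^a-p\bar\ell_s+p\zeta_s)^2,(w^a-p\bar\ell_s-p\zeta_s)^2\}\ge\Big(\frac{\frac13\sqrt{1-1/B}-B^{-1/2}}{\sqrt2}-\eta\Big)^2p^2\,\mathbb E\zeta_s^2\ge\frac{p^2\,\mathbb E\zeta_s^2}{25}.$$

In the product of the main terms of (18), the terms linear in $\zeta_s$ vanish on averaging over the signs. The terms without $\zeta_s$, summed over the family of Lemma 4, give $A(c^t-\bar\ell_se)-O(\mathcal N^2)$. So the closed paths contribute to (14) at least
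$$\mathcal E-\Big(1-\frac{\bar\kappa}{25}\Big)(G+C)\sum_s\mathbb E\zeta_s^2-r^C(\mathcal L+\mathcal N)\mathcal N .$$

The Cauchy–Schwarz inequality gives $A(c)\ge G\ell(c)^2$. A mean square deviation from any number is at least the variance, so $\mathcal E\ge G\sum_sV_s$. On the other hand,
$$\sum_s\mathbb E\zeta_s^2\le\frac{2B}{(2-\eta^2)(B-1)}\sum_sV_s .$$
By (15) and (17), for large $r$ the closed paths contribute at least
$$\frac{\bar\kappa}{40}\mathcal E-r^{C_0}\mathcal F^2, \tag{19}$$
where $C_0$ is a constant.

*Step 5: compensation of $\mathcal F^2$.* In the variables $p=(x+y)/2$ and $m=(x-y)/2$, equation (5) reads $p\,\delta p=h/2+m\,\delta m$. Let $\Theta\asymp P$ be the total length of the period, and let $L=r^{C_1}$ with $C_1$ large.

For each phase $t$ and each sign, start a *compensating path* at $(p,m)=(2L,L)$, just before step $*$ of phase $t-1$. In that step move $m$ to $L\pm\xi$. In step $*$ of phase $t$ move it back to $L$. Keep $m$ constant in all other steps.

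For $\xi\le\sqrt\Theta$, the change of $p$ over a period is
$$\frac{2\Theta-3\xi^2}{8L}+O(\Theta^{3/2}L^{-2}).$$
So some $\xi_\pm\in[\sqrt\Theta/2,\sqrt\Theta]$ makes the path periodic. All its steps are strict.

In the fine steps of phase $t$ we have $p=2L\pm\xi_\pm/2+O(\Theta/L)$. In all other fine steps $p=2L+O(\Theta/L)$. Therefore the two values $U_\pm$ of $(u+w)/2$ satisfy
$$|U_+-U_-|\ge\frac{|F_t|}{16L^2}-\frac{C\Theta\mathcal L}{L^3}-CL\mathcal N_0 .$$
Also $|u-w|\le CL\mathcal N_0$. Since $\varphi\ge uw$, the two paths contribute at least
$$\frac{F_t^2}{CL^4}-\frac{C\Theta^2\mathcal L^2}{L^6}-CL^2\mathcal N_0^2 .$$

Give them the weight $CL^4r^{C_0}$ and sum over $t$. By (17), the total is at least
$$r^{C_0}\mathcal F^2-r^C\big(L^{-2}+L^62^{-r/C}\big)\mathcal E,$$
where $C$ does not depend on $C_1$. Choose $C_1$ large and then $r$ large. Adding (19) shows that the left-hand side of (14) is at least $\bar\kappa\mathcal E/50>0$. □

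### 5.2. Proof of Theorem 1

By compactness of the unit sphere, (14) persists under small changes of the paths and their weights. We make three such changes.

First, for each step of the period we add one *blocking path* of small weight. Its ratio $y_{k+1}/y_k$ is $1-\gamma$ in that step and $(1-\gamma)^{-1/(T-1)}$ in all others. By (6), $x_T=\pi x_0+\beta$, where $\beta>0$ and
$$0<\pi=\prod(1-b_k)=\prod(1-b_k^2)<1 .$$
So $x_0=\beta/(1-\pi)$ makes the path periodic. All its other ratios, for both variables, exceed $1-\gamma$.

Second, we approximate the weights and multiply them by a common factor. In this way each blocking path gets weight $1$ and every other path gets an integer weight. We repeat each path as many times as its weight.

Third, for $\lambda<1$ close to $1$, we deform each path so that $(x_T,y_T)=\lambda(x_0,y_0)$.

- A blocking or compensating path has $x_T=\pi x_0+\beta$ with $\pi,\beta>0$, and hence $\pi<1$. We multiply one non-blocking ratio of $y$ by $\lambda$, and take $x_0=\beta/(\lambda-\pi)$ with the new values of $\pi$ and $\beta$.
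- Every other path has two consecutive fine steps $k-1,k$ of different lengths during which $x$ is constant. There $\partial y_{k+1}/\partial x_k=(h_{k-1}-h_k)/x^2\ne0$. So the map $(x_k,x_{k+1})\mapsto(x_{k+1},y_{k+1})$ is locally invertible. We keep all other ratios of $x$ and let these two steps absorb the small mismatch.

Now regard the paths as the coordinates of vectors $(x^k,y^k)$. By (14), Lemma 1 applies to their span. It gives a $P$-matrix $M$ with $y^k=Mx^k$ for which (2) is strict. In each step exactly one variable is multiplied by $1-\gamma$, and all others by more. Lemma 2 with $a=0$ completes the proof. □

## 6. An example in dimension four

When $\kappa$ is not prescribed and $\gamma$ is close to $1$, a small example works for kernels of every order.

**Theorem 2.** *Let $\psi$ have order $a\ge0$, for instance the classical kernel or $\psi_M$. There is $\gamma_0<1$ such that, for every $\gamma\in(\gamma_0,1)$ and either mode, the algorithm jams from some strictly feasible point of an LCP with a $4\times4$ $P$-matrix.*

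*Proof.* We use a cyclic matrix of the type studied by Morris [12]. For small $\lambda>0$, let $y_i=x_{i+1}+\lambda^3x_i$, with indices modulo $3$. The principal minors are $\lambda^3$, $\lambda^6$ and $1+\lambda^9$. So this is a $P$-matrix, and (2) is strict for some $\kappa$.

We look for a step of the form
$$x=(1,\lambda\xi,\lambda^2\zeta)\ \longmapsto\ \lambda(x_3,x_1,x_2).$$
Its equations are $\delta x_i/x_i+\delta y_i/y_i=hz_i^{-1-a/2}$.

As $\lambda\to0$, the products $z_i$ are asymptotic to $\lambda\xi$, $\lambda^3\xi\zeta$ and $\lambda^2\zeta$. The three left-hand sides tend to
$$1/\xi-2,\qquad1/\xi+\xi/\zeta-2,\qquad\xi/\zeta-2 .$$
Define $h$ by the second equation. Since $z_2$ is much smaller than $z_1$ and $z_3$, the other two equations converge in $C^1$ to $1/\xi=2$ and $\xi/\zeta=2$. Their root $(1/2,1/4)$ is nondegenerate. Hence there is a solution for all small $\lambda$, depending continuously on $\lambda$, and it has $h>0$.

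The ratios of the $x_i$ are $\lambda^3\zeta$, $1/\xi$ and $\xi/\zeta$. Each ratio of a $y_i$ is a proper weighted mean of two of these. So $x_1$ is the only blocking variable, and $1-\gamma=\lambda^3\zeta$ takes all sufficiently small positive values.

By cyclic symmetry, three steps multiply $x$ by $\lambda^3$. Lemma 2 with $n'=1$ gives the result. □

## 7. Concluding remarks

For kernels of order $0$, including the classical one, a fixed fraction of the step to the boundary excludes jamming on all $P_*(\kappa)$ problems if and only if $\kappa=0$. This holds for every fraction in $(0,1)$. It is consistent with the polynomial bounds of [3, 8, 15], because their step sizes force $\Psi$ to decrease. Theorems 1 and 2 show that, in the cases they cover, this control cannot simply be dropped.

Our starting points are badly centered, and we do not claim that the jamming orbits are stable under perturbation. Three questions remain open. Can jamming occur from a point on the central path? What is the least dimension in Theorem 1, as a function of $\kappa$ and $\gamma$? Does Theorem 1 extend to kernels of positive order?
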